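# On Bounds with Vanishing Gap for Two-Stage Stochastic Knapsack Problems with Bounded-Variation Weight Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage stochastic knapsack problem of Kosuch and Lisser, in which whole items are added or removed once the weights are known. The weights are independent, lie in $[0,1]$ and have densities of total variation at most $V$. Truncated normal weights are an example. Let $m$ be the smaller of the number of first-stage items and the integer part of the capacity $c$, and let the penalty be normalized to one.

For fixed $V$, the gap between the known bounds on the objective function can grow like $\sqrt m$. We give bounds with gap $O(\log^2 m/\sqrt m)$, and $O(1/\sqrt m)$ if the second-stage rewards are equal. For our upper bound these rates are exact in the worst case. For fixed $V$, a deterministic polynomial algorithm then solves the problem with absolute error $O(\log^2c/\sqrt c)$. A probability constraint, if present, is met up to $O(c^{-A})$ for any fixed $A$. The exponent $1/2$ is optimal for this class of distributions unless P = NP: absolute error $c^{-1/2-\varepsilon}$ is NP-hard for every $\varepsilon>0$, already for $V=5$.

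## 1 Introduction

The knapsack problem asks for a most profitable set of items that fits into a given capacity. In many applications the items must be booked before their weights are known. A carrier, for instance, accepts orders on the basis of estimates, and on the day of departure it either unloads surplus goods or fills the free space at a lower price.

Stochastic models differ in their treatment of an overload. In the *chance constrained* model its probability is limited ([6],[11]). In the *simple recourse* model a penalty proportional to the excess weight is paid ([9],[19]). In the *two-stage* model the decision is corrected by adding or removing whole items. The objective function then contains the expected optimum of a random knapsack problem. With an arbitrary finite list of scenarios, the two-stage problem is hard to approximate within any constant factor [13].

Kosuch and Lisser [14] study the two-stage model with independent normal weights. Their main results are lower bounds on the value of a first-stage set $S$ (Propositions 4.6 and 4.14 of [14]), which they combine with a simple recourse upper bound in a branch-and-bound algorithm. The lower bounds give up about one item in every outcome, and they price all free space at the smallest second-stage reward. Write $Z$ for the weight of $S$, $d$ for the penalty and $R$ for the range of the second-stage rewards. Even for similar items, the two bounds of [14] differ by at least
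$$R\,\mathbb E[(c-Z)^+]+d\,\frac{c}{|S|}\,\mathbb P\{Z>c\}.$$
Let $m=\min\{|S|,\lfloor c\rfloor\}$. For a fixed weight distribution and an overload probability near 5%, say, this difference is of order $R\sqrt m+d$.

Our first aim is to make the gap vanish. For independent weights in $[0,1]$ whose densities have total variation at most $V$, we give an explicit upper bound $U(S)$ on the objective value $F(S)$ and prove, for $m\ge2$,
$$0\le U(S)-F(S)\le C\,\frac{V}{\sqrt m}\Big(dV+R\,(V+\log m)^2\Big)$$
with an absolute constant $C$ (Theorem 4.5). Untruncated normal weights are covered up to an explicit tail term (Corollary 4.6). Combined with the trivial bound $d$, the estimate has the right order in both $m$ and $V$, even for similar items (Proposition 4.7).

Our second aim is to replace branch-and-bound. For fixed $V$ we obtain absolute error $O(d\log^2c/\sqrt c)$ in polynomial time, with a polynomially small tolerance in the probability constraint (Theorem 5.3). The loss is thus a vanishing fraction of the penalty for a single item. Unless P = NP, no polynomial method improves the exponent $1/2$ on this class (Theorem 6.1). The hard instances have piecewise constant densities.

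Several ideas come from earlier work. For knapsacks with uniformly random weights and profits, Lueker [16] proved an integrality gap of $O(\log^2n/n)$ by exchanging items of small reduced cost. Goldberg and Marchetti-Spaccamela [10] gave a matching lower bound by counting such exchanges. See [2],[3],[7] for extensions. We use both ideas, although here the profit-to-weight ratios are arbitrary and the distributions differ from item to item. Total variation also governs the error bounds of Romeijnders, van der Vlerk and Klein Haneveld [18] for integer recourse with a fixed recourse matrix. Here that matrix is random and grows with the instance. Our main tool is Lueker's subset sum theorem [17], which we apply after pairing items as in the differencing method of Karmarkar and Karp [12]. Dynamic programming over signatures and moments was used for single-stage problems by Li and Yuan [15] and De [6].

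Section 2 states the model. Sections 3 and 4 treat the upper and the lower bound. Section 5 presents the algorithm, and Section 6 the hardness result.

## 2 Mathematical formulation

We are given a capacity $c>0$, a penalty $d$ and items $[n]=\{1,\dots,n\}$. Item $i$ has a random weight $\chi_i$ with mean $\mu_i$. Its reward per weight unit is $r_i$ in the first stage and $\bar r_i$ in the second, where $0\le\bar r_i<r_i\le d$. We number the items so that $\bar r_1\ge\dots\ge\bar r_n$, and put $R=\bar r_1-\bar r_n$ and $\chi(T)=\sum_{i\in T}\chi_i$.

For a first-stage set $S$ let $Z=\chi(S)$. If $Z\le c$, items are added, with reward
$$\mathcal Q_1=\max\Big\{\sum_{i\in T}\bar r_i\chi_i:\ T\subseteq[n]\setminus S,\ \chi(T)\le c-Z\Big\}.$$
If $Z>c$, items are removed, with total weight
$$\mathcal Q_2=\min\{\chi(T):\ T\subseteq S,\ \chi(T)\ge Z-c\}.$$
Each quantity is zero in the other case. The problem of [14] is
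$$(TSKP)\qquad \mathrm{OPT}_p=\max\big\{F(S):\ P(S)\ge p\big\},$$
where
$$F(S)=\sum_{i\in S}r_i\mu_i+\mathbb E[\mathcal Q_1]-d\,\mathbb E[\mathcal Q_2],\qquad P(S)=\mathbb P\{\chi(S)\le c\}.$$
Taking $p=0$ removes the probability constraint.

The bounds of [14] are derived by treating the normal weights as positive and bounded. We make this explicit and scale the bound to one. Except in Corollary 4.6, we assume the following for some integer $V\ge2$.

**Assumption (A).** *The weights are independent and lie in $[0,1]$. Each has a density whose total variation on $\mathbb R$ is at most $V$.*

A unimodal density, such as a truncated normal one, has total variation equal to twice its maximum.

### 2.1 Properties of the weights

**Property 1.** Each density is at most $V/2$. A sum of $k$ independent variables with densities at most $M$ has density at most $M\sqrt{2/k}$, by results of Rogozin and Ball ([1]; see [20]). Hence a sum of $k$ weights has density at most $V/\sqrt k$.

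**Property 2.** Split $[0,1]$ into $4V$ *cells* of length $h=1/(4V)$. Replacing a density by its infimum on each cell removes mass at most $hV=1/4$. We can therefore generate each weight by first drawing an independent *label*. With probability at least $3/4$ the label is a cell, and the weight is then uniform on that cell.

We also use the following result of Lueker [17], in the form given in [4, Theorem 1].

**Lueker's theorem.** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon<1/3$ and take at least $C_0\log(1/\epsilon)$ independent uniform variables on $[-1,1]$. With probability at least $1-\epsilon$, every point of $[-1,1]$ is within $\epsilon$ of one of their subset sums.*

## 3 Computing upper bounds

Put $\delta_0=d-\bar r_1$ and $\delta_j=\bar r_j-\bar r_{j+1}$ for $1\le j\le n$, where $\bar r_{n+1}=0$. These numbers are nonnegative and sum to $d$. With $L(T)=\mathbb E[\min\{c,\chi(T)\}]$ and $[0]=\emptyset$, define
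$$U(S)=\sum_{j=0}^n\delta_j\,L(S\cup[j])-\sum_{i\in S}(d-r_i)\mu_i. \tag{1}$$

**Proposition 3.1.** *$U(S)$ is the value of $S$ when fractions of items are allowed in the second stage, and $0\le U(S)-F(S)\le d$.*

*Proof.* With fractions, the removed weight is $(Z-c)^+=Z-\min\{c,Z\}$. Free space is filled greedily in the order of the indices [5], so the weight taken from $[j]\setminus S$ is $\min\{c,\chi(S\cup[j])\}-\min\{c,Z\}$. Since $\bar r_i=\sum_{j\ge i}\delta_j$, the reward is
$$\mathcal Q_1^*=\sum_{j=1}^n\delta_j\big(\min\{c,\chi(S\cup[j])\}-\min\{c,Z\}\big).$$
Taking expectations gives (1). Consequently
$$U(S)-F(S)=\mathbb E[W_1]+d\,\mathbb E[W_2],\qquad W_1=\mathcal Q_1^*-\mathcal Q_1,\quad W_2=\mathcal Q_2-(Z-c)^+. \tag{2}$$
Rounding the single fractional item shows that $0\le W_1\le d$ and $0\le W_2\le1$. At most one of the two is nonzero. □

As $\mathcal Q_1^*\le\bar r_1(c-Z)^+$, the bound $U(S)$ never exceeds the simple recourse bound of [14].

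## 4 Computing lower bounds

We now bound the two losses in (2). Fix $S$ and assume $m=\min\{|S|,\lfloor c\rfloor\}\ge2$. In Subsections 4.1 to 4.3 all implied constants are absolute.

### 4.1 Subset sums of a block of items

For a set $B$ with $\chi(B)\ge1$, let $g(B)$ be the least $\epsilon$ with the following property: there is an interval $[a,a+1]\subseteq[0,\chi(B)]$ such that, for every $u$ in it, $B$ has a subset sum in $[u-\epsilon,u]$. The least value exists by compactness and is at most $1$. If $\chi(B)<1$, put $g(B)=1$.

**Lemma 4.1.** *Let $I,I'$ be disjoint subsets of $J$, and let $\chi(I)\le t\le\chi(J)-\chi(I')$. Then $J$ has a subset sum in $[t-g(I)-g(I'),\,t]$.*

*Proof.* Let $B$ be the lighter of $I$ and $I'$. If $\chi(B)<1$, add items of $J$ until the next one does not fit or none is left. This gives a sum in $[t-1,t]$.

Otherwise let $[a,a+1]$ be the interval in the definition of $g(B)$. Since $a+1\le\chi(B)\le t\le\chi(J\setminus B)$, adding items of $J\setminus B$ one at a time gives a sum $y\in[t-a-1,t-a]$. Then $t-y\in[a,a+1]$, and we complete with a subset of $B$. □

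**Lemma 4.2.** *There are absolute constants $\kappa,C_1>0$ such that every fixed set $B$ of $w$ items satisfies*
$$\mathbb E[g(B)]\le\gamma(w):=\min\{1,e^{-\kappa(w-C_1V)}\}.$$
*In particular $\sum_{w\ge0}\gamma(w)=O(V)$.*

*Proof.* We may assume $w\ge C_1V$ with $C_1$ large. By Hoeffding's inequality, at least $w/2$ items have a cell as label, except with probability $e^{-w/8}$. Fix such labels and pair items having the same cell. At most $4V\le w/4$ of these items stay unpaired, so there are at least $2q$ pairs, where $q=\lfloor w/16\rfloor\ge32V$. Write the weights of pair $k$ as $\beta_k$ and $\beta_k+hX_k$. The $X_k$ are independent with density $1-|x|$ on $[-1,1]$.

The first $q$ pairs provide coarse steps. As $\mathbb E|X_k|=1/3$, we have $h\sum_{k\le q}|X_k|\ge hq/4\ge2$, except with probability $e^{-q/72}$. Take the lighter item of each pair, with total weight $b$, and exchange these items for their partners one at a time. The sum rises from $b$ to at least $b+2$ in steps of at most $h$.

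The next $q$ pairs provide the fine adjustment. The density of $X_k$ is at least $1/2$ on $[-\frac12,\frac12]$, so we may regard $X_k$ as drawn uniformly from that interval with probability $1/2$. This happens for at least $q/4$ of these pairs, except with probability $e^{-q/8}$. Apply Lueker's theorem to the corresponding variables $2X_k$ with $\epsilon=e^{-q/(4C_0)}<1/3$, and let $b'=\sum_{q<k\le2q}\beta_k$. Except with probability $\epsilon$, every point of $[b'-\frac h2,b'+\frac h2]$ is within $h\epsilon/2$ of a sum that uses one item from each of these $q$ pairs.

If all these events occur, every point of $[b+b',b+b'+2]\subseteq[0,\chi(B)]$ is within $\epsilon/2$ of a subset sum of $B$. Taking $a=b+b'+\frac12$ and approximating $u-\epsilon/2$ shows that $g(B)\le\epsilon$. Hence
$$\mathbb E[g(B)]\le2\epsilon+e^{-w/8}+e^{-q/72}+e^{-q/8}\le5e^{-\kappa w}$$
for an absolute $\kappa>0$. Enlarging $C_1$ absorbs the factor $5$. □

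### 4.2 The loss in case of an underload

**Proposition 4.3.** $\displaystyle\mathbb E[W_1]=O\Big(\frac V{\sqrt m}\big(dV+R(V+\log m)^2\big)\Big).$

*Proof.* For this proof, renumber the items outside $S$ as $1,\dots,k$, keeping their order. Let $Z_j=Z+\chi_1+\dots+\chi_j$ and $E_j=\{Z_{j-1}\le c<Z_j\}$. If no $E_j$ occurs, then there is an overload or all items fit, so $W_1=0$. By Property 1,
$$\mathbb P\{E_j\mid\chi_1,\dots,\chi_k\}\le\lambda:=V/\sqrt m. \tag{3}$$

Let $\ell=\lceil C_1V+\kappa^{-1}\log m\rceil$, so that $\gamma(\ell)\le1/m$. Put $w_j=\min\{\ell,j-1,k-j\}$. Let $I_j$ and $I'_j$ be the $w_j$ items just before and just after $j$, and set
$$J_j=I_j\cup\{j\}\cup I_j',\qquad g_j=g(I_j)+g(I'_j).$$
On $E_j$, the fractional solution takes all items before $J_j$ and a weight $t\le\ell+1$ from $J_j$, where $\chi(I_j)\le t\le\chi(J_j)-\chi(I'_j)$. Replace this last part by the subset from Lemma 4.1. This shows that on $E_j$
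$$W_1\le(\ell+1)(\bar r_{j-w_j}-\bar r_{j+w_j})+d\,g_j. \tag{4}$$

Expand $\bar r_{j-w_j}-\bar r_{j+w_j}$ into consecutive differences. Each difference occurs for at most $2\ell$ values of $j$. By (3), the first term of (4) therefore contributes at most $2\lambda\ell(\ell+1)R$ to $\mathbb E[W_1]$.

For the second term, consider first the indices with $w_j<\ell$. Each value of $w_j$ then occurs at most twice. By (3) and Lemma 4.2, these indices contribute at most $4d\lambda\sum_w\gamma(w)=O(d\lambda V)$.

If $w_j=\ell$, then $E_j$ implies $Z_{j-\ell-1}\in[c-\ell-1,c]$, and the latter event is independent of $g_j$. These indices thus contribute at most $2d/m$ times the expected number of visits of the sequence $(Z_j)$ to that interval. Each step exceeds $1/V$ with probability at least $1/2$, independently of the past. After the first visit, $V(\ell+1)$ such steps leave the interval for good. The expected number of visits is therefore $O(V\ell)$, and the contribution is $O(dV\ell/m)=O(d\lambda V)$. □

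### 4.3 The loss in case of an overload

Here the weight to be removed depends on the very items that can be removed. We can handle this dependence because Lemma 4.1 holds for all targets at once.

**Proposition 4.4.** $\mathbb E[W_2]=O(V^2/\sqrt m)$.

*Proof.* Let $\ell=\lfloor m/4\rfloor$. For each $0\le w\le\ell$ fix disjoint sets $I_w,I'_w\subseteq S$ of $w$ items each. Suppose $D=Z-c>0$ and let $w=\min\{\lfloor D\rfloor,\ell\}$. Then
$$\chi(I_w)\le w\le c\le Z-w\le Z-\chi(I'_w).$$
Keep the subset given by Lemma 4.1 for $J=S$ and $t=c$, and remove the other items. This shows that $W_2\le g(I_w)+g(I'_w)$.

For fixed $w$, at least $m/2$ items of $S$ lie outside $I_w\cup I'_w$. Given the weights in $I_w\cup I_w'$, the density of $D$ is thus at most $V\sqrt{2/m}$. Hence
$$\mathbb E[W_2]\le2V\sqrt{2/m}\sum_{w<\ell}\gamma(w)+2\gamma(\ell).$$
The sum is $O(V)$. As $\gamma$ is nonincreasing, we also have $(\ell+1)\gamma(\ell)=O(V)$, so $\gamma(\ell)=O(V/m)$. □

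### 4.4 Lower bound on the objective function

Equation (2) and Propositions 3.1, 4.3 and 4.4 give the main bound.

**Theorem 4.5.** *There is an absolute constant $C$ such that, under (A), every set $S$ with $m=\min\{|S|,\lfloor c\rfloor\}\ge2$ satisfies*
$$U(S)-\Delta\le F(S)\le U(S),\qquad \Delta=\min\Big\{d,\ C\frac V{\sqrt m}\big(dV+R(V+\log m)^2\big)\Big\}.$$
□

For normal weights, (1) is in closed form. If $\chi(T)$ has mean $\mu$ and standard deviation $s$, and $\Phi$ is the standard normal distribution function, then
$$L(T)=\mu-s\big(\Phi'(z)-z(1-\Phi(z))\big),\qquad z=(c-\mu)/s.$$
After sorting, $U(S)$ thus requires $O(n)$ arithmetic operations and function evaluations.

**Corollary 4.6.** *Let the weights be independent untruncated normal variables with standard deviations $\sigma_i>0$, and suppose $\tau=\sum_i\mathbb P\{\chi_i\notin[0,1]\}\le1/2$. Define $U$ by (1), and let $m\ge2$ and $\Delta$ be as above with $V=\lceil2/\min_i\sigma_i\rceil$. Then*
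$$-6dn\sqrt\tau\le U(S)-F(S)\le\Delta+6dn\sqrt\tau.$$

*Proof.* We have $U(S)-F(S)=\mathbb E[G]$, where
$$G=\sum_j\delta_j\min\{c,\chi(S\cup[j])\}-dZ-\mathcal Q_1+d\mathcal Q_2,\qquad |G|\le4d\sum_i|\chi_i|.$$
Conditionally on all weights lying in $[0,1]$, assumption (A) holds, so the conditional mean of $G$ lies in $[0,\Delta]$. The condition $\tau\le1/2$ forces $0\le\mu_i\le1$ and $\sigma_i\le1$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $4\sqrt2\,dn\sqrt\tau$ in absolute value. □

The extra term accounts for the tails that are neglected in [14].

### 4.5 Tightness in the case of similar items

The weights in the next proposition lie in $[15/16,1]$, so the items are similar in the sense of [14]. The density $f$ may be a truncated normal one.

**Proposition 4.7.** *Fix $p<1$ and a density $f$ on $[0,1]$ with total variation $v<\infty$. Let $V\ge16v$, put $\theta=v/V$, and let $\chi_i=1-\theta Y_i$, where the $Y_i$ are independent with density $f$. For every sufficiently large $N$ there are instances with a feasible set $S$ and $N/2\le m\le N$ such that, respectively,*

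1. *$R=0$ and $U(S)-F(S)=\Omega\big(d\min\{1,V^2/\sqrt N\}\big)$;*
2. *$U(S)-F(S)=\Omega\big(d\min\{1,V(V+\log N)^2/\sqrt N\}\big)$.*

*The constants and the threshold for $N$ depend only on $p$ and $f$.*

*Proof.* Assumption (A) holds. Let $|S|=N$, and let $s=\Theta(\sqrt N/V)$ be the standard deviation of $Z$. Put $c=\mathbb E[Z]+zs$, where $z>0$ is fixed with $\Phi(z)>p$. By the local limit theorem for bounded densities [8, Section XV.5], the standardized density of $Z$ converges uniformly to $\Phi'$, and it does not depend on $V$. For large $N$, therefore, $S$ is feasible and $Z$ has density $\Omega(1/s)$ on $[c-s,c+s]$.

*Part 1.* Suppose $Z-c\in(j-1,j-\frac12]$ for an integer $1\le j\le1/(4\theta)$. At least $j$ items must be removed. They weigh at least $j-\frac14$, so $W_2\ge\frac14$. Such overloads fill at least half of the interval $(0,\min\{s,\lfloor1/(4\theta)\rfloor\}]$. Hence $\mathbb E[W_2]=\Omega(\min\{1,V/s\})$, whatever the rewards are.

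*Part 2.* Let $C_2$ be a large constant. If $s\le C_2V$, Part 1 already gives $\Omega(d)$. So assume $s>C_2V$ and put $k=\lfloor s\rfloor$. Then $s^2=\Omega(\sqrt N)$, whence $\log N=O(\log k)$. Let the items outside $S$ be $1,\dots,k$, with $\bar r_i=\frac d2(1-i/k)$, and fix their weights. The items of $S$ get $\bar r_i=0$, and all items get $r_i=d$.

Consider free space $t=c-Z=\chi([j-1])+u$ with $1\le j\le k/2$ and $u\in[\frac14,\frac12]$. For $T\subseteq[k]$ put $\omega(T)=\sum_{i\in T\triangle[j-1]}|i-j|$. If $\chi(T)\le t$, then
$$\mathcal Q_1^*-\sum_{i\in T}\bar r_i\chi_i=\bar r_j(t-\chi(T))+\sum_{i\in T\triangle[j-1]}|\bar r_i-\bar r_j|\chi_i\ \ge\ \frac d4\Big(t-\chi(T)+\frac{\omega(T)}k\Big).$$
Given $w>0$, call $u$ *exceptional* if $W_1<dw^2/(4k)$. For such a $u$, some $T$ satisfies
$$\omega(T)<w^2,\qquad0\le t-\chi(T)<w^2/k. \tag{5}$$

First take $w=\min\{1/(32\theta),\sqrt{k/8}\}$. Any $q$ indices other than $j$ have total distance at least $q^2/4$ from $j$, so (5) gives $|T\triangle[j-1]|\le2w+1$. Then $\chi(T)-\chi([j-1])$ is within $(2w+1)\theta\le\frac18$ of an integer. But by (5) it lies in $(\frac18,\frac12]$. Hence no $u$ is exceptional.

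Next take $w=\frac1{10}\log k$. The number of sets with $\omega(T)<w^2$ is at most
$$e^{w}\sum_Te^{-\omega(T)/w}\le2e^w\prod_{i\ge1}(1+e^{-i/w})^2\le2e^{3w}=2k^{0.3}.$$
The exceptional $u$ thus have measure at most $2k^{0.3}w^2/k\le\frac18$.

For either choice of $w$, we get $W_1\ge dw^2/(4k)$ on a set of values $t\in[0,s]$ of measure at least $\lfloor k/2\rfloor/8$. This set has probability $\Omega(1)$. The better choice gives $\mathbb E[W_1]=\Omega(d\min\{1,(V+\log k)^2/k\})$, as required. □

## 5 A polynomial algorithm

Fix $V$ and an integer $A\ge1$. Constants in this section may depend on both. We assume $2\le c\le n$; for $c>n$ it is optimal to take all items.

The numerical data are rational. We assume that the distribution functions can be evaluated to accuracy $\epsilon$ in time polynomial in the input size and $1/\epsilon$. Rounding the weights to a fine grid and convolving then gives $L(T)$, $P(T)$ and any fixed number of cumulants to inverse polynomial accuracy in polynomial time. For $P(T)$ this uses Property 1.

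We first show that small sets can be ignored.

**Lemma 5.1.** *Some feasible set $S'$ with $|S'|\ge\lfloor c\rfloor$ satisfies $U(S')\ge\mathrm{OPT}_p$.*

*Proof.* Start with an optimal set $S$, so that $U(S)\ge\mathrm{OPT}_p$. If $|S|+1\le c$, add the smallest index $i\notin S$. The new set never causes an overload. In (1), the terms with $j\ge i$ do not change, and each term with $j<i$ grows by $\delta_j\mu_i$. So $U$ grows by $(d-\bar r_i)\mu_i-(d-r_i)\mu_i>0$. Repeat this step. □

Let $K=2A+2$. For each item, approximate each of its first $K$ cumulants within $n^{-K-1}$ by a multiple of $n^{-K-1}$. Let $\hat\mu_i$ be the approximate mean. The *signature* $\operatorname{sig}(T)$ consists of $|T|$ and the $K$ sums of these approximations over $T$. There are $n^{O(K^2)}$ signatures.

**Lemma 5.2.** *If $\operatorname{sig}(T)=\operatorname{sig}(T')$ and $|T|=k\ge2$, then $|L(T)-L(T')|$ and $|P(T)-P(T')|$ are $O(k^{-A})$.*

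*Proof.* The first $K$ cumulants of $\chi(T)$ and $\chi(T')$ differ by at most $2n^{-K}$. Shift the second sum so that the means agree. This changes $L$ and $P$ by $O(n^{-K})$. Let $\varphi$ and $\tilde\varphi$ be the resulting characteristic functions, and let $\varphi_i$ be that of $\chi_i$.

For $\xi>0$, Property 2 and integration by parts give, with a constant $a>0$,
$$|\varphi_i(\xi)|\le\frac14+\frac34\left|\frac{\sin(h\xi/2)}{h\xi/2}\right|\le e^{-a\min\{\xi^2,1\}},\qquad|\varphi_i(\xi)|\le\frac V\xi.$$
For complex $|\xi|\le\frac12$ we have $|\varphi_i(\xi)-1|\le e^{1/2}-1<\frac23$, so $\log\varphi_i$ is analytic and uniformly bounded there. For $|\xi|\le\frac14$ it thus differs from its Taylor polynomial of degree $K$ by $O(|\xi|^{K+1})$. Using $|e^x-e^y|\le|x-y|\max\{|e^x|,|e^y|\}$, we obtain
$$|\varphi(\xi)-\tilde\varphi(\xi)|\le\begin{cases}O(n^{-K}\xi^2+k\xi^{K+1})\,e^{-ak\xi^2},&0<\xi\le\frac14,\\[2pt] 2(V/\xi)\,e^{-a(k-1)/16},&\xi>\frac14.\end{cases}$$
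Therefore
$$\int_0^\infty|\varphi-\tilde\varphi|\,(\xi^{-1}+\xi^{-2})\,d\xi=O(k^{1-K/2})=O(k^{-A}).$$
By Fourier inversion, the two distribution functions differ by at most $\frac1\pi\int_0^\infty|\varphi-\tilde\varphi|\,\xi^{-1}d\xi$. The claim for $L$ follows from $\min\{c,x\}=\frac12(c+x-|x-c|)$ and $|y|=\frac2\pi\int_0^\infty(1-\cos\xi y)\,\xi^{-2}d\xi$. □

The sets $S\cup[j]$ in (1) form a chain. Maximizing $U$ therefore reduces to a longest path problem.

> **Algorithm 5.1**
>
> 1. List all signatures $\sigma$, each with one representative set, by processing the items one at a time.
> 2. Compute approximations $\hat L(\sigma)$ and $\hat P(\sigma)$ of $L$ and $P$ at the representative, with error at most $n^{-A}$. By Lemma 5.2 we can fix $\eta=O(c^{-A})$, $\eta\ge n^{-A}$, such that they are within $\eta$ of $L(T)$ and $P(T)$ whenever $\operatorname{sig}(T)=\sigma$ and $|T|\ge\lfloor c\rfloor$.
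> 3. Build a layered graph starting at the node $(n,\operatorname{sig}([n]))$. A node $(j,\sigma)$ has gain $\delta_j\hat L(\sigma)$. If $j\ge1$, two arcs leave it. The arc "select $j$" leads to $(j-1,\sigma)$ and has gain $-(d-r_j)\hat\mu_j$. The arc "omit $j$" leads to $(j-1,\sigma-\operatorname{sig}(\{j\}))$ and has gain $0$.
> 4. Among the paths from the start to a node $(0,\sigma)$ with cardinality at least $\lfloor c\rfloor$ and $\hat P(\sigma)\ge p-\eta$, find one of maximum gain $\hat U$. Return $\hat U$ and the set $S$ of selected items.

**Theorem 5.3.** *Under (A) and the assumptions of this section, Algorithm 5.1 runs in deterministic polynomial time. Its output satisfies*
$$P(S)\ge p-O(c^{-A}),\qquad F(S)\ge\mathrm{OPT}_p-\mathcal E,\qquad|\hat U-F(S)|\le\mathcal E,$$
*where $\mathcal E=O\big((d+R\log^2c)/\sqrt c\big)$.*

*Proof.* The graph is acyclic and has polynomial size. Its paths from the start to layer $0$ correspond to the sets $T\subseteq[n]$, and the path of $T$ visits the nodes $(j,\operatorname{sig}(T\cup[j]))$. If $|T|\ge\lfloor c\rfloor$, its gain differs from $U(T)$ by at most $d\eta+dn^{-K}\le2d\eta$.

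The set $S'$ of Lemma 5.1 is admitted in Step 4, so $\hat U\ge\mathrm{OPT}_p-2d\eta$. The returned set has $P(S)\ge p-2\eta$. Theorem 4.5 applies to it with $m=\lfloor c\rfloor$ and gives $|\hat U-F(S)|\le\Delta+2d\eta$. Take $\mathcal E=\Delta+4d\eta$. □

Without a probability constraint no tolerance is involved. With one, the tolerance can be avoided for most values of $p$.

**Corollary 5.4.** *Under the same assumptions, a set with $P(S)\ge p$ can be computed in polynomial time such that, for each instance, $F(S)\ge\mathrm{OPT}_p-O\big((d+R\log^2c)/\sqrt c\big)$ for all $p\in[0,1]$ outside a set of measure $O(c^{-A})$.*

*Proof.* Run the algorithm with $A+2$ in place of $A$ and $p+2\eta$ in place of $p$. If $p+2\eta>1$, return any single item. The output is always feasible. The function $p\mapsto\mathrm{OPT}_p$ is nonincreasing with values in $[0,dc]$, so the integral of $\mathrm{OPT}_p-\mathrm{OPT}_{p+2\eta}$ over $0\le p\le1-2\eta$ is at most $2\eta dc$. This difference therefore exceeds $d/\sqrt c$ only on a set of measure at most $2\eta c^{3/2}=O(c^{-A})$. □

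## 6 Optimality of the exponent

Proposition 4.7 concerns the particular bound $U$. The next result applies to every polynomial method.

**Theorem 6.1.** *Fix $\varepsilon>0$ and $0\le p<1$. It is NP-hard to compute $\mathrm{OPT}_p$ within $c^{-1/2-\varepsilon}$, and NP-hard to find a set whose value is that close to $\mathrm{OPT}_p$. This holds under (A) with $V=5$, piecewise constant densities on $[\frac14,1]$, $d=1$, all $\bar r_i=0$ and $n/2\le c\le n$, and with every set feasible.*

*Proof.* We reduce from the problem of deciding whether a graph with $N$ vertices and $q\ge1$ edges has an independent set of size $k_0\le N$. Adding isolated vertices and increasing $k_0$ accordingly, we may assume that $N$ is even and large. Fix an integer $b\ge\max\{10,3/\varepsilon\}$ and put
$$M=N^{10b},\qquad\alpha=N^{-10},\qquad\zeta=M^{-4/5}.$$

*The instance.* There are $M$ *filler items*, uniform on $[\frac12,1]$, with $r_i=1$. Let $Z_0$ be their total weight and $f$ its density. The capacity is $c=3M/4+z\sqrt M$, where $z$ is a fixed positive integer with $\Phi(z\sqrt{48})>p$. Put
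$$P_0=\mathbb P\{Z_0\le c\},\qquad\rho=f(c),\qquad L_0=\mathbb E[\min\{c,Z_0\}].$$
The central and local limit theorems give $P_0\to\Phi(z\sqrt{48})$ and $\rho=\Theta(M^{-1/2})$. Fourier inversion gives
$$\sup|f'|\le\int_{\mathbb R}|\xi|\left|\frac{\sin(\xi/4)}{\xi/4}\right|^Md\xi=O(1/M).$$

Split $[\frac14,\frac12]$ into $q$ equal intervals, one for each edge $e$. Let $\psi_e$ be the continuous function that vanishes outside the interval of $e$ and has slopes $1,-3,3,-1$ on its four quarters. It has integral zero and is symmetric about the midpoint of that interval, so it is orthogonal to all affine functions. The number $\nu=\frac12\int\psi_e^2=\Theta(q^{-3})$ does not depend on $e$. For each vertex $i$, define on $[0,\frac12]$
$$G_i=G_0+\sum_{e\ni i}\psi_e,\qquad G_0(t)=(4t-1)^+.$$
This is a distribution function whose density lies between $1$ and $7$ on $[\frac14,\frac12]$.

The *vertex item* $i$ has distribution function $G_i$ with probability $\alpha$, and is uniform on $[\frac12,1]$ otherwise. Its density has total variation at most $4+7\alpha(4q+1)\le5$. By orthogonality, all vertex items have the same mean $\mu$ and the same variance. They share a first-stage reward $r$, chosen below. Since $N=o(\sqrt M)$, every set is feasible.

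*The objective function.* Let $X$ be the set of vertex items in $S$. The value $F(S)$ is the expectation of the largest subset sum of $S$ not exceeding $c$, minus $(1-r)\mu|X|$. Adding filler items cannot decrease it, so we may assume that all of them are selected. With $Y=\chi(X)$ and $k=|X|$, the value is then
$$F_X=\mathbb E[\min\{c,Z_0+Y\}]-\mathbb E[W_2]-(1-r)\mu k.$$
Taylor expansion in $Y\le N$ gives
$$\mathbb E[\min\{c,Z_0+Y\}]=L_0+P_0\mu k-\tfrac\rho2\,\mathbb E[Y^2]+O(N^3/M). \tag{6}$$
For $0<t<\frac12$ define
$$H(t)=\min\big(\{\tfrac12\}\cup\{\chi_i:i\in X,\ \chi_i\ge t\}\big)-t.$$

**Claim 6.2.** $\displaystyle\mathbb E[W_2]=\rho\,\mathbb E\Big[\int_0^{1/2}H(t)\,dt\Big]+O(\zeta)$, *uniformly in $X$.*

*Proof of the claim.* Split $[\frac12,1]$ into intervals of length $\zeta$. Except with probability $\exp(-\Omega(M^{1/5}))$, each contains at least two filler weights. The exceptional event is negligible because $W_2$ and $H$ are at most $1$. Outside it, reserve two filler items from each interval.

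Every $u\in[\frac12,\frac32]$ has a sum of reserved weights in $[u,u+5\zeta]$. Indeed, one item suffices if $u\le1-\zeta$. Otherwise take two items, each at most $2\zeta$ above $\max\{u,1\}/2$.

The overload $D=Z_0+Y-c$ is at most $M/4+N$, which is less than the weight of the unreserved fillers. If $D\ge\frac12$, remove unreserved fillers until the remaining overload lies in $[\frac12,\frac32]$, and finish with reserved ones. This gives $W_2\le5\zeta$.

The only positive subset sums below $\frac12$ are single vertex weights. Hence $W_2=H(D)+O(\zeta)$ if $0<D<\frac12$. Given the vertex weights, the density of $D$ at $t\in(0,\frac12)$ is $f(c+t-Y)=\rho+O(N/M)$. The claim follows. ∎

The quantity $H(t)$ is the measure of the set of $u\in(t,\frac12)$ for which $[t,u]$ contains no weight of $X$. Thus
$$\mathbb E\Big[\int_0^{1/2}H\Big]=\iint_{0<t<u<1/2}\ \prod_{i\in X}\big(1-\alpha(G_i(u)-G_i(t))\big)\,dt\,du.$$
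We expand the product in powers of $\alpha$. With single integrals taken over $[0,\frac12]$, orthogonality gives
$$\iint(G_i(u)-G_i(t))=\int(2t-\tfrac12)G_0(t)\,dt=:b_1.$$
For $i\ne j$ it also gives
$$\iint(G_i(u)-G_i(t))(G_j(u)-G_j(t))=\tfrac12\int G_iG_j-\int G_i\int G_j=b_2+\nu\,\mathbb 1\{ij\text{ is an edge}\},$$
where $b_2=\frac1{24}-\frac1{64}>0$. If $e(X)$ is the number of edges inside $X$, we obtain
$$\mathbb E\Big[\int_0^{1/2}H\Big]=\frac18-\alpha b_1k+\alpha^2b_2\binom k2+\alpha^2\nu\,e(X)+O(\alpha^3N^3). \tag{7}$$

*The gap.* Let $\Gamma=\rho\alpha^2\nu=\Omega(M^{-1/2}N^{-26})$. By the choice of $\alpha$ and $b$, each of $N^3/M$, $\zeta$, $\rho\alpha^3N^3$ and $c^{-1/2-\varepsilon}$ is $o(\Gamma)$. Moreover, $\mathbb E[Y^2]$ equals $\mu^2k^2$ plus $k$ times the common variance. So (6), (7) and Claim 6.2 yield
$$F_X=L_0-\frac\rho8+(P_0-1+r)\mu k-\rho(\beta k^2+\beta'k)-\Gamma e(X)+o(\Gamma).$$
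Here $\beta=(\mu^2+\alpha^2b_2)/2\ge1/32$ and $\beta'=O(1)$ are explicit rational numbers that do not depend on $X$. Choose
$$r=1-P_0+\rho(2\beta k_0+\beta')/\mu,$$
which lies in $(0,1)$ for large $N$. With $F^*=L_0-\rho/8+\rho\beta k_0^2$ we get, uniformly in $X$,
$$F_X=F^*-\rho\beta(|X|-k_0)^2-\Gamma e(X)+o(\Gamma).$$

Since $\rho\beta\ge\Gamma$, we have $F_X=F^*+o(\Gamma)$ if $X$ is an independent set of size $k_0$, and $F_X\le F^*-\Gamma+o(\Gamma)$ otherwise. The piecewise polynomial formula for a sum of uniform variables [8, Section I.9] gives $L_0$, $P_0$ and $\rho$ exactly in time polynomial in $M$. The instance and $F^*$ are therefore computable in polynomial time.

An estimate of $\mathrm{OPT}_p$ within $c^{-1/2-\varepsilon}=o(\Gamma)$ decides whether the independent set exists. If it exists, the vertex items of any solution with that error form such a set. □

## 7 Conclusion

For independent bounded weights whose densities have a fixed bound on their total variation, the indivisibility of the items costs only $O(d\log^2m/\sqrt m)$ in the second stage. This replaces the gap of order $R\sqrt m+d$ in [14]. It also leads to a polynomial algorithm with vanishing absolute error, up to a small tolerance in the probability constraint. The exponent of that error is optimal for this class unless P = NP.

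The results are asymptotic. We have not optimized the constant in Theorem 4.5 or run numerical tests. It remains open whether the logarithmic factors in Theorem 5.3 are necessary, and whether normal weights, which Theorem 6.1 does not cover, allow a better exponent.
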